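\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the Vanishing Relative Error of a Left-Tail Estimator for Sums of Correlated Log-normal Variates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outage probabilities in wireless communications and loss probabilities in finance often reduce to the left tail of a sum of correlated Log-normal variates. For the case where one summand dominates this tail, Alouini, Ben Rached, Kammoun, and Tempone added a control variate to a mean-shifting importance sampler and proved that the relative error vanishes with the threshold. We give a short and elementary proof of their theorem, for the same estimator and under the same assumption. The estimator is constant outside a single event. On that event, the likelihood ratio is bounded and one normal variable is confined to a short interval whose length is independent of it. No tail result for Log-normal sums is needed. The argument also improves the known rate of decay, and we show that the new rate is exact.
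\end{abstract}

\section{Introduction}

Sums of Log-normal random variables (RVs) describe the value of a basket of assets in the Black--Scholes model \cite{dufresne} and the output of a diversity receiver under Log-normal fading \cite{unified}. In both applications one needs the probability that the sum is very small. This probability has no known closed form, and naive Monte Carlo (MC) simulation is too costly in the tail, so one turns to variance reduction.

For the right tail of correlated sums, asymptotic formulas and efficient estimators are given in \cite{right} and \cite{abjr}, respectively. For the left tail of independent sums, importance sampling (IS) schemes have been built on exponential twisting \cite{ajr} and on hazard rate twisting \cite{unified}. The correlated left tail was treated by Gulisashvili and Tankov \cite{gt}, who found its asymptotic behavior and proposed an asymptotically optimal mean-shifting IS estimator. Alouini, Ben Rached, Kammoun, and Tempone \cite{abkt} then combined this estimator with a control variate. Their main theorem states that, when one component dominates, the combination has an asymptotically vanishing relative error. Under the same assumption, the authors in \cite{bsm} obtained this property for a different estimator, based on sequential sampling from truncated normal distributions. More recently, mean shifting with a control variate was analyzed in \cite{lrss} in a small-noise regime, where a truncated estimator was shown to have a bounded relative error.

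The only proof of the theorem of \cite{abkt} that we know of is the original one. It applies the Cauchy--Schwarz inequality and computes a truncated fourth moment of the likelihood ratio. It then bounds the Gaussian density by a multiple of an isotropic one and splits the resulting integral into three regions. It also relies on two outside theorems on Log-normal sums, namely the right-tail asymptotics of \cite{right} and the left-tail asymptotics of \cite{gt}.

Our aim is to prove the theorem without any of these steps. Besides basic properties of Gaussian vectors, we use only the classical estimate of the univariate normal tail. The shorter argument also gives more. With $\gamma$ the threshold and $a>0$ an explicit exponent, the squared relative error is of exact order $\gamma^{a}\log^{2}(1/\gamma)$, whereas the proof in \cite{abkt} yields an upper bound of order $\gamma^{a/2}\log^{3/2}(1/\gamma)$.

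The ingredients have precedents. Bounding the likelihood ratio on a half-space is the standard dominating point argument of IS \cite{sb}. The event $D$ and the exponents $a_i$ used below appear in \cite[Lemma 2]{abkt}, where the dominant coordinate is also integrated first. The regression on that coordinate appears in the proof of \cite[Proposition 1]{gt}, credited there to a referee, where it serves to bound a conditional mean. What we add is to condition on the regression residuals. This gives a single inequality that bounds both the variance from above and the probability of interest from below.

Section 2 fixes the notation and Section 3 recalls the mean shift. Section 4 contains the proof. Section 5, on which the proof does not depend, shows that the rate is exact and compares our formulas with the simulations reported in \cite{abkt}.

\section{Problem Setting}

Let $\mathbf{Y}=(Y_1,\dots,Y_N)^t$, $N\geq 2$, be a Gaussian vector with mean $\boldsymbol{\mu}$, positive definite covariance matrix $\mathbf{\Sigma}$, and density $f$. Put $X_i=\exp(Y_i)$ and $S=X_1+\dots+X_N$. The quantity to be estimated is
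\begin{equation}
\alpha=\PP_f(S\leq\gamma).
\end{equation}
We omit the dependence on the threshold $\gamma>0$ from the notation. Limits are taken as $\gamma\to0$ with $\boldsymbol{\mu}$ and $\mathbf{\Sigma}$ fixed. The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

\subsection{Review of IS and Control Variate}

Let $g$ be a positive density and let $L=f(\mathbf{Y})/g(\mathbf{Y})$, so that $\E_g[LV]=\E_f[V]$ for every nonnegative function $V$ of $\mathbf{Y}$. When $\mathbf{Y}$ is drawn from $g$, the IS estimator $T=L\,\ind_{(S\leq\gamma)}$ has mean $\alpha$. So does $T+\beta(Z-p)$, for any real $\beta$ and any control variate $Z$ with known mean $p=\E_g[Z]$.

\subsection{Performance Metric}

The number of samples that an unbiased estimator $T'$ needs to reach a given relative accuracy is proportional to its squared relative error $\var_g[T']/\alpha^2$. If this ratio tends to zero, $T'$ is said to have an asymptotically vanishing relative error.

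\section{Mean-Shifting Approach}

We work under the hypothesis of \cite{abkt}.

\medskip
\noindent\textbf{Assumption A}: after relabeling the components if necessary, $\Sigma_{11}<\Sigma_{i1}$ for every $i\geq2$.
\medskip

\noindent Dividing by $\sqrt{\Sigma_{11}}$ gives the form used there, $\sqrt{\Sigma_{11}}<\rho_{1i}\sqrt{\Sigma_{ii}}$, where $\rho_{1i}$ is the correlation between $Y_1$ and $Y_i$. We standardize the first coordinate by setting
\begin{equation}
\sigma=\sqrt{\Sigma_{11}},\qquad W=\frac{Y_1-\mu_1}{\sigma},\qquad u=\frac{\mu_1-\log\gamma}{\sigma}.
\end{equation}
Thus $W$ is standard normal under $f$, and $\{X_1\leq\gamma\}=\{W\leq-u\}$.

As in \cite{abkt,gt}, $g$ is the Gaussian density with covariance $\mathbf{\Sigma}$ and mean $\boldsymbol{\mu}+\mathbf{\Lambda}$, where $\Lambda_i=(\log\gamma-\mu_1)\Sigma_{i1}/\Sigma_{11}$. The vector $\mathbf{\Lambda}$ is $-u/\sigma$ times the first column of $\mathbf{\Sigma}$. Hence $\mathbf{\Sigma}^{-1}\mathbf{\Lambda}=(-u/\sigma,0,\dots,0)^t$ and
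\begin{equation}\label{L}
L=\exp\left(-\mathbf{\Lambda}^t\mathbf{\Sigma}^{-1}(\mathbf{Y}-\boldsymbol{\mu})+\tfrac12\mathbf{\Lambda}^t\mathbf{\Sigma}^{-1}\mathbf{\Lambda}\right)=\exp\left(uW+\tfrac12u^2\right).
\end{equation}

\section{Analysis of the Control Variate Estimator}

The control variate of \cite{abkt} is $Z=L\,\ind_{(X_1\leq\gamma)}$, with mean $p=\Phi(-u)$, and the coefficient is $\beta=-1$. Since $X_1\leq S$, the estimator can be written as
\begin{equation}\label{est}
T'=T-(Z-p)=p-L\,\ind_D,\qquad D=\{X_1\leq\gamma<S\},
\end{equation}
and $\PP_f(D)=p-\alpha$. From now on we take $\gamma\leq\min(1,e^{\mu_1})$, so that $u\geq0$. The first lemma bounds the variance in terms of the probability of $D$.

\begin{lem}\label{lem1}
We have $\var_g[T']\leq e^{-u^2/2}\,\PP_f(D)$.
\end{lem}

\begin{proof}
On $D$ we have $W\leq-u$, so $L\leq e^{-u^2/2}$ by (\ref{L}). Therefore
\[
\var_g[T']\leq\E_g[L^2\,\ind_D]=\E_f[L\,\ind_D]\leq e^{-u^2/2}\,\PP_f(D).\qedhere
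\]
\end{proof}

To bound this probability, we define for $i\geq2$
\begin{equation}
a_i=\frac{\Sigma_{i1}}{\Sigma_{11}}-1,\qquad R_i=\frac{X_i}{X_1^{1+a_i}},
\end{equation}
and we put $a=\min_{i\geq2}a_i$, $R=\sum_{i\geq2}R_i$, and $m=\E_f[R]$. None of these depends on $\gamma$. Assumption A says that $a>0$, and $m$ is finite because each $R_i$ is Log-normal.

\begin{lem}\label{lem2}
We have $\PP_f(D)\leq m\gamma^{a}\varphi(u)/\sigma$.
\end{lem}

\begin{proof}
Each $\log R_i=Y_i-(1+a_i)Y_1$ has covariance $\Sigma_{i1}-(1+a_i)\Sigma_{11}=0$ with $Y_1$. As these RVs are jointly Gaussian, $(R_2,\dots,R_N)$ is independent of $W$. On $D$ we have $X_1\leq\gamma\leq1$, and hence
\[
\gamma<S=X_1\Big(1+\sum_{i\geq2}X_1^{a_i}R_i\Big)\leq X_1(1+\gamma^aR)\leq X_1\exp(\gamma^aR).
\]
Taking logarithms, we find that on $D$
\[
-u-\gamma^aR/\sigma<W\leq-u.
\]
Given $R$, this is a fixed interval of length $\gamma^aR/\sigma$, on which the density of $W$ is at most $\varphi(u)$. Thus $\PP_f(D\mid R)\leq\gamma^aR\,\varphi(u)/\sigma$, and taking expectations proves the lemma.
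\end{proof}

We can now prove Theorem 1 of \cite{abkt}, together with a rate.

\begin{thm}\label{main}
Under Assumption A, the estimator $T'$ has an asymptotically vanishing relative error. More precisely,
\begin{equation}
\frac{\var_g[T']}{\alpha^2}=O\left(\gamma^{a}\log^2(1/\gamma)\right)\qquad\text{as }\gamma\to0.
\end{equation}
\end{thm}

\begin{proof}
Let $h=\varphi(u)/p$ and $\delta=m\gamma^ah/\sigma$. By l'H\^opital's rule, $\Phi(-u)\sim\varphi(u)/u$ as $u\to\infty$. Hence $h\sim u\sim\log(1/\gamma)/\sigma$, and $\delta\to0$. Lemma \ref{lem2} reads $\PP_f(D)\leq\delta p$. This gives $\alpha\geq(1-\delta)p$ and, by Lemma \ref{lem1}, $\var_g[T']\leq\sqrt{2\pi}\,h\,\delta\,p^2$. As soon as $\delta<1$, we obtain
\begin{equation}\label{bound}
\frac{\var_g[T']}{\alpha^2}\leq\frac{\sqrt{2\pi}\,h\,\delta}{(1-\delta)^2},
\end{equation}
and the right-hand side is $O(\gamma^a\log^2(1/\gamma))$.
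\end{proof}

The same bound holds for the optimal coefficient $\beta^*$, since it minimizes the variance of $T+\beta(Z-p)$ over $\beta$.

\section{Exact Rate and Numerical Results}

The next proposition shows that the order in Theorem \ref{main} cannot be improved. Let $R_0$ be the sum of those $R_i$ for which $a_i=a$, and let $m_0=\E_f[R_0]>0$.

\begin{prop}
Under Assumption A,
\begin{equation}\label{exact}
\frac{\var_g[T']}{\alpha^2}\sim\frac{\sqrt{2\pi}\,m_0}{\sigma}\,\gamma^au^2\qquad\text{as }\gamma\to0.
\end{equation}
\end{prop}

\begin{proof}
Substitute $Y_1=\log\gamma-\gamma^as$, that is, $W=-u-t$ with $t=\gamma^as/\sigma$. The event $D$ becomes $\{0\leq s<r(s)\}$, where
\[
r(s)=\gamma^{-a}\log\Big(1+\sum_{i\geq2}\gamma^{a_i}e^{-a_i\gamma^as}R_i\Big).
\]
By (\ref{L}) and the independence of $W$ and $(R_2,\dots,R_N)$,
\[
\E_f[L\,\ind_D]=\frac{\gamma^ae^{-u^2}}{\sigma\sqrt{2\pi}}\;\E_f\left[\int_0^\infty\ind_{(s<r(s))}\,e^{-2ut-t^2/2}\,ds\right].
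\]
For fixed $s\geq0$ we have $r(s)\leq R$, $r(s)\to R_0$, and $2ut+t^2/2\to0$. The integrand is therefore at most $\ind_{(s<R)}$, and it tends to $\ind_{(s<R_0)}$ whenever $s\neq R_0$. By dominated convergence, the last expectation tends to $m_0$.

Now $\var_g[T']=\E_f[L\,\ind_D]-\PP_f(D)^2$, and $\PP_f(D)^2=O(\gamma^{2a}e^{-u^2})$ by Lemma \ref{lem2}. Hence $\var_g[T']\sim m_0\gamma^ae^{-u^2}/(\sigma\sqrt{2\pi})$. Finally, $(1-\delta)p\leq\alpha\leq p$ gives $\alpha^2\sim e^{-u^2}/(2\pi u^2)$, and (\ref{exact}) follows.
\end{proof}

As an illustration, we take the example of \cite{abkt}, in which
\[
\boldsymbol{\mu}=\begin{bmatrix}4\\4\\4\\4\end{bmatrix},\qquad
\mathbf{\Sigma}=\begin{bmatrix}1&2&2&2\\2&5&4&4\\2&4&4.5&4\\2&4&4&4.5\end{bmatrix}.
\]
Here $\sigma=1$, every $a_i$ equals $1$, and $m=m_0=e^{-4}(e^{1/2}+2e^{1/4})\approx0.0772$. Table \ref{tab} sets (\ref{bound}) and (\ref{exact}) against the simulated values reported in \cite[Fig.~4]{abkt}. At $-10$ dB, both formulas are within ten percent of the simulated value.

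\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\hline
$\gamma$ (dB) & Equivalent (\ref{exact}) & Simulated in \cite{abkt} & Upper bound (\ref{bound})\\
\hline
$0$ & 3.10 & 3.79 & 7.62\\
$-5$ & 1.62 & 1.79 & 2.30\\
$-10$ & 0.77 & 0.83 & 0.89\\
\hline
\end{tabular}
\caption{Squared relative error of $T'$ for three values of the threshold.}
\label{tab}
\end{table}

\section{Conclusion}

We gave an elementary proof that the estimator of \cite{abkt} has an asymptotically vanishing relative error. The proof rests on a pointwise bound on the likelihood ratio and on a one-dimensional bound on the probability that the dominant component lies below the threshold while the sum does not. It requires no asymptotic theory of Log-normal sums, and it provides an explicit bound on the squared relative error that has the exact order $\gamma^a\log^2(1/\gamma)$.

\begin{thebibliography}{10}

\bibitem{abkt}
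M.-S. Alouini, N.~Ben~Rached, A.~Kammoun, and R.~Tempone.
\newblock On the efficient simulation of the left-tail of the sum of correlated log-normal variates.
\newblock {\em Monte Carlo Methods and Applications}, 24(2):101--115, 2018. Statements and figures are numbered as in arXiv:1705.07635.

\bibitem{abjr}
S.~Asmussen, J.~Blanchet, S.~Juneja, and L.~Rojas-Nandayapa.
\newblock Efficient simulation of tail probabilities of sums of correlated lognormals.
\newblock {\em Annals of Operations Research}, 189(1):5--23, 2011.

\bibitem{ajr}
S.~Asmussen, J.~L. Jensen, and L.~Rojas-Nandayapa.
\newblock Exponential family techniques for the lognormal left tail.
\newblock {\em Scandinavian Journal of Statistics}, 43(3):774--787, 2016.

\bibitem{right}
S.~Asmussen and L.~Rojas-Nandayapa.
\newblock Asymptotics of sums of lognormal random variables with Gaussian copula.
\newblock {\em Statistics \& Probability Letters}, 78(16):2709--2714, 2008.

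\bibitem{unified}
N.~Ben~Rached, A.~Kammoun, M.-S. Alouini, and R.~Tempone.
\newblock Unified importance sampling schemes for efficient simulation of outage capacity over generalized fading channels.
\newblock {\em IEEE Journal of Selected Topics in Signal Processing}, 10(2):376--388, 2016.

\bibitem{bsm}
Z.~I. Botev, R.~Salomone, and D.~Mackinlay.
\newblock Accurate computation of the distribution of sums of dependent log-normals with applications to the Black-Scholes model.
\newblock arXiv:1705.03196, 2017.

\bibitem{dufresne}
D.~Dufresne.
\newblock The log-normal approximation in financial and other computations.
\newblock {\em Advances in Applied Probability}, 36(3):747--773, 2004.

\bibitem{gt}
A.~Gulisashvili and P.~Tankov.
\newblock Tail behavior of sums and differences of log-normal random variables.
\newblock {\em Bernoulli}, 22(1):444--493, 2016.

\bibitem{lrss}
M.~Li, H.~Reimann, T.~Schorlepp, and G.~Stadler.
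\newblock Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events.
\newblock arXiv:2610.27434, 2026.

\bibitem{sb}
J.~S. Sadowsky and J.~A. Bucklew.
\newblock On large deviations theory and asymptotically efficient Monte Carlo estimation.
\newblock {\em IEEE Transactions on Information Theory}, 36(3):579--588, 1990.

\end{thebibliography}

\end{document}
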